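# A Quantitative Completeness Theorem for Dynamic Possibilistic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boldrin and Sossai proved that their Gentzen calculus for possibilistic logic with Łukasiewicz fusion is sound and complete. We strengthen this theorem in two ways. First, the distributivity axioms can be dropped. Second, we determine how much longer than classical derivations its derivations must be, when cut is allowed and subformulae are shared. Let a valid sequent have $n$ symbols and rational constants with common denominator $N$. Deriving it up to an error $\varepsilon\in[0,1/4]$ costs a classical derivation of a polynomial translation, plus $\min(N,\log(1/\varepsilon))$ times a polynomial in $n$ and $\log N$. Without distributivity the factor becomes $\min(N,1/\varepsilon)$. Both factors are necessary in the worst case, up to polynomials in $n$ and $\log N$. Distributivity is therefore redundant for provability, but can shorten derivations exponentially. The results hold for both the propositional and the predicative calculus.

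## 1 INTRODUCTION

Possibilistic logic attaches degrees of necessity to classical formulae [Dubois, Lang and Prade 94]. In [Boldrin and Sossai 95] it is embedded in a many-valued logic with constants for the degrees, a negation, and a connective $\otimes$ which fuses distinct sources by the Łukasiewicz t-norm. The main theorem of that paper (Theorem 5, extended to predicates in Theorem 8) says that a sequent calculus, DPL, derives exactly the valid sequents.

The approach was later extended to continuous t-norms [Boldrin and Sossai 97] and applied to merging knowledge bases [Benferhat and Sossai 98], [Benferhat and Sossai 06]. These completeness theorems are qualitative, and the calculus of [Benferhat and Sossai 98] has four distributivity axioms. In many-valued logic there is also a long line of work on completeness up to an arbitrarily small error [Pavelka 79], [Hájek 98], [Cintula 16]. We know of no result in either line which determines the length of derivations in terms of the constants and the error.

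The question matters for DPL because the original proof rewrites each formula as a conjunction of weighted formulae. The fusion of $k$ sources, each asserting a single weighted atom, can take $2^k$ values, and then needs $2^k-1$ conjuncts. So the proof leaves open whether completeness is exponentially expensive.

We answer this question. Consider a valid sequent with $n$ symbols whose constants are multiples of $1/N$. Classical reasoning cannot be avoided, so we measure the length needed in addition to a classical derivation of a translation of the sequent. Up to factors polynomial in $n$ and $\log N$, the worst case is as follows.

| | exact | with error $\varepsilon\le 1/4$ |
|---|---|---|
| DPL | $N$ | $\min(N,\log(1/\varepsilon))$ |
| DPL without distributivity | $N$ | $\min(N,1/\varepsilon)$ |

With constants in binary, exact completeness is thus exponentially expensive, while an exponentially small error can be reached at polynomial extra cost. For ordinary queries to fused knowledge bases, even exact derivations have polynomial extra cost.

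The upper bounds use binary arithmetic inside classical proofs, as in [Cook 75], [Buss 87] and the simulation of cutting planes in [Cook, Coullard and Turán 87]. The obstacle here is that DPL has no cancellation law for $\otimes$. We obtain an approximate substitute from prelinearity and the squaring of disjunctions, two familiar tools of monoidal t-norm logic [Esteva and Godo 01].

Exponential lower bounds and separations are known for substructural calculi without graded constants [Jalali 21], [Akbar Tabatabai and Jalali 26], [Akbar Tabatabai 26]. They go back to monotone circuit complexity. Ours count the numerical axioms which a derivation must contain. They use a phase space in the sense of [Girard 87], and a chain with split points which resembles the partial lexicographic products of [Jenei 20].

We treat only the Łukasiewicz t-norm, and all lengths are measured with shared subformulae. Section 2 states the propositional results, section 3 extends them to predicates, and section 4 contains the proofs.

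## 2 THE PROPOSITIONAL SYSTEM

### 2.1 THE SEMANTICS

Formulae are built from atoms and constants $\alpha\in[0,1]$ by $\neg$, $\&$ and $\otimes$. We abbreviate

$$A\to B=\neg(A\otimes\neg B),\qquad A\oplus B=\neg(\neg A\,\&\,\neg B),\qquad A\mathbin{⅋}B=\neg(\neg A\otimes\neg B).$$

A formula is *crisp* if it has no constants other than $0$ and $1$. The letters $L,M$ denote crisp formulae. The *weighted formula* $\alpha\to L$ says that $L$ is necessary to degree at least $\alpha$.

Write $r^+=\max(r,0)$. Each formula has a least informative possibility distribution $U(A)$ on the classical valuations. An atom has value $0$ or $1$ according to the valuation, and pointwise

$$U(\alpha)=\alpha,\quad U(\neg A)=1-U(A),\quad U(A\,\&\,B)=\min(U(A),U(B)),\quad U(A\otimes B)=(U(A)+U(B)-1)^+.$$

For a sequent $S=(\Gamma\vdash\Delta)$, let $A_S$ be the $\otimes$-product of $\Gamma$ and $B_S$ the ⅋-sum of $\Delta$. The empty product is $1$ and the empty sum is $0$. The sequent is *valid* if $U(A_S)\le U(B_S)$ everywhere. This is the validity of [Boldrin and Sossai 95], by their Theorems 2 and 3.

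**Def. 1** *For $\varepsilon\in[0,1]$, $S[\varepsilon]$ is the sequent $1-\varepsilon,\Gamma\vdash\Delta$. An integer $N\ge2$ is a* denominator *of $S$ if all constants of $S$ are multiples of $1/N$.*

So $S[\varepsilon]$ is valid iff $U(A_S)\le U(B_S)+\varepsilon$. If $S$ has denominator $N$ and $\varepsilon<1/N$, this is equivalent to the validity of $S$.

Throughout, $n$ is the number of symbols of $S$ written out in the primitive connectives, a constant counting as one symbol. The number of binary digits of $N$ is $m$, and logarithms are to base 2.

A *word* is a tuple $x=(x_0,\dots,x_{h-1})$ of crisp formulae. In each valuation it denotes the integer $\sum_j2^jx_j$. Integers are identified with constant words, and words are padded with zeros as needed. Schoolbook arithmetic defines words $x+y$, $x∸y$ (truncated difference), $\min(x,y)$ and $\max(x,y)$. It also defines crisp formulae $x\le y$ and $x=y$, the latter being digitwise equivalence.

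**Def. 2** *Fix $N$. For a formula $A$ with denominator $N$, the word $d(A)$ is given by:*

1. *$d(p)$ is the word $N$ with each digit $1$ replaced by $\neg p$;*
2. *$d(\alpha)=N(1-\alpha)$;*
3. *$d(\neg A)=N∸d(A)$;*
4. *$d(A\,\&\,B)=\max(d(A),d(B))$;*
5. *$d(A\otimes B)=\min(N,d(A)+d(B))$.*

*The* classical translation *of $S$ is the crisp formula $S^c=\big(d(B_S)\le d(A_S)\big)$.*

**Theorem 1** *A sequent $S$ with denominator $N$ is valid iff $S^c$ is classically valid. With shared subformulae, $S^c$ can be written down in time polynomial in $n$ and $m$.*

### 2.2 THE PROOF SYSTEM DPL

We recall the calculus, reading sequents as pairs of multisets.

**Structural rules:**

$$\text{id)}\ A\vdash A\qquad \text{cut)}\ \frac{\Gamma\vdash B,\Delta\quad \Gamma',B\vdash\Delta'}{\Gamma,\Gamma'\vdash\Delta,\Delta'}\qquad \text{w)}\ \frac{\Gamma\vdash\Delta}{\Gamma,A\vdash\Delta}\quad\frac{\Gamma\vdash\Delta}{\Gamma\vdash A,\Delta}\qquad \text{abs)}\ \frac{\Gamma,B\vdash L,\Delta}{\Gamma,B\vdash L\otimes B,\Delta}$$

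**Logical rules:**

$$\&)\ \frac{\Gamma,A_i\vdash\Delta}{\Gamma,A_1\&A_2\vdash\Delta}\quad\frac{\Gamma\vdash A,\Delta\quad\Gamma\vdash B,\Delta'}{\Gamma\vdash A\&B,\Delta,\Delta'}\qquad \otimes)\ \frac{\Gamma,A,B\vdash\Delta}{\Gamma,A\otimes B\vdash\Delta}\quad\frac{\Gamma\vdash A,\Delta\quad\Gamma'\vdash B,\Delta'}{\Gamma,\Gamma'\vdash A\otimes B,\Delta,\Delta'}$$

$$\neg)\ \frac{\Gamma\vdash A,\Delta}{\Gamma,\neg A\vdash\Delta}\quad\frac{\Gamma,A\vdash\Delta}{\Gamma\vdash\neg A,\Delta}\qquad 1)\ \Gamma\vdash1,\Delta\qquad 0)\ \Gamma,0\vdash\Delta$$

**Distributivity:**

$$(A\otimes C)\,\&\,(B\otimes C)\vdash(A\,\&\,B)\otimes C$$

**Numerical rules:**

$$\text{S')}\ \beta\vdash\alpha\ \ (\beta\le\alpha)\qquad \otimes\text{def)}\ \alpha\otimes\beta\dashv\vdash(\alpha+\beta-1)^+\qquad \neg\text{def)}\ \neg\alpha\vdash1-\alpha$$

We write $\mathrm{DPL}_0$ for DPL without distributivity.

Notes:

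1. The right $\&$-rule with a common $\Delta$ is derivable: move $\Delta$ to the left by negation, and move it back by cuts. The usual rules for $\oplus$, ⅋ and $\to$ then follow from their definitions. So does the interderivability of $S$, $S[0]$ and $A_S\vdash B_S$.

2. Absorption gives $L\vdash L\otimes L$, and hence contraction of crisp formulae on either side. Let LK consist of id), cut), w), contraction and the logical rules, all restricted to crisp formulae. It is a complete classical calculus, and $\mathrm{DPL}_0$ simulates each of its steps by boundedly many steps.

3. Since LK derives $\vdash L\oplus\neg L$, we can argue by cases on a crisp formula inside any derivation. We say that $A\equiv B$ *under* a crisp hypothesis $\Theta$ if $\Theta,A\vdash B$ and $\Theta,B\vdash A$ are derived. Because $\Theta$ contracts, such equivalences can be chained and substituted under the propositional connectives.

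4. The converse of $\neg$def) follows from $(1-\alpha)\otimes\alpha\vdash0$. A connective applied to constants is therefore provably equivalent to its value.

**Def. 3** *A derivation is a sequence of sequents, each an axiom or obtained by a rule from earlier ones. Its* length *is the number of symbols needed to write it when each distinct subformula is written once and is afterwards referred to by name. Names and constants count as one symbol.*

For propositional LK this is, up to a polynomial, the size measure of circuit Frege and extended Frege proofs [Jeřábek 04].

**Theorem 2** *$\mathrm{DPL}_0$ is sound and complete, for sequents with arbitrary real constants.*

Our main theorem bounds the cost of completeness. For $\varepsilon=0$, both minima below are read as $N$.

**Theorem 3** *Let $S$ have denominator $N$, and let $0\le\varepsilon\le1/4$. If $S^c$ has an LK derivation of length $\ell$, then:*

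1. *$S[\varepsilon]$ has a DPL derivation of length $O(\ell)+\min(N,\log(1/\varepsilon))\cdot(n+m)^{O(1)}$;*
2. *$S[\varepsilon]$ has a $\mathrm{DPL}_0$ derivation of length $O(\ell)+\min(N,1/\varepsilon)\cdot(n+m)^{O(1)}$.*

*Conversely:*

3. *if $\varepsilon\le1/(2N)$ and $S[\varepsilon]$ has a DPL derivation of length $\ell'$, then $S^c$ has an LK derivation of length $(\ell'+n+m)^{O(1)}$.*

*All implied constants are absolute.*

Part 3 shows that the translation is not artificially hard. The next theorem shows that both minima are needed. For $k\ge2$ put $N=2^k-1$ and $c_j=1-2^j/N$, and let

$$F=\bigotimes_{j<k}(c_j\oplus p_j),\qquad F'=\bigotimes_{j<k}(c_j\oplus\neg p_j),\qquad H_k=(\ \vdash F,F'\,).$$

Here $F$ fuses $k$ sources, the $j$-th of which asserts $p_j$ with necessity $2^j/N$. The formula $F'$ fuses the opposite assertions.

**Theorem 4** *The sequent $H_k$ is valid, has $O(k)$ symbols, and $H_k^c$ has an LK derivation of length $k^{O(1)}$. However, for $0\le\varepsilon\le1/4$:*

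1. *every DPL derivation of $H_k$ contains at least $(N-1)/2$ distinct instances of $\neg$def), and every DPL derivation of $H_k[\varepsilon]$ has length $\Omega(\min(N,\log(1/\varepsilon)))$;*
2. *every $\mathrm{DPL}_0$ derivation of $H_k[\varepsilon]$ contains at least $(N-2)/(8\varepsilon N+4)$ distinct instances of $\neg$def), and so has length $\Omega(\min(N,1/\varepsilon))$.*

In particular, for $k\ge 3$ the sequent $H_k[1/N]$ has derivations of length $k^{O(1)}$ with distributivity, and requires length $\Omega(2^k)$ without it.

Call *fusion formula* any formula built from weighted formulae by $\&$ and $\otimes$. These express the merging of knowledge bases and the usual queries to the result.

**Corollary 1** *Let $S=(\Gamma\vdash B)$ consist of fusion formulae and have denominator $N$. If $S^c$ has an LK derivation of length $\ell$, then $S$ has a $\mathrm{DPL}_0$ derivation of length $O(\ell)+(n+m)^{O(1)}$.*

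Real constants can be handled by rounding. An occurrence of a constant is *positive* if it lies under an even number of negations in the succedent, or an odd number in the antecedent.

**Corollary 2** *Let $S$ be valid, with arbitrary real constants, and let $0<\varepsilon\le1/4$. Obtain $T$ from $S$ by rounding constants to multiples of $1/\lceil2n/\varepsilon\rceil$, upwards at positive occurrences and downwards at the others. Then $T$ is valid. If $T^c$ has an LK derivation of length $\ell$, then $S[\varepsilon]$ has a DPL derivation of length $O(\ell)+(n+\log(1/\varepsilon))^{O(1)}$.*

## 3 THE PREDICATIVE SYSTEM

### 3.1 THE SEMANTICS

Atoms now have the form $R(t_1,\dots,t_r)$, where the $t_i$ are variables or individual constants. We add formulae $\forall uA$, and $\exists uA$ abbreviates $\neg\forall u\neg A$.

Valuations are replaced by classical structures with assignments, and $U(\forall uA)$ is the infimum of the values of $A$ as $u$ ranges over the domain. Validity is required in all structures, as in Theorem 6 of [Boldrin and Sossai 95] and the definition following it.

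For a word $x$, define the word $z=\mathrm{Max}_u\,x$ from the most significant digit downwards:

$$z_j=\exists u\,(x_j\,\&\,E_{j+1}),\qquad\text{where } E_j \text{ is the conjunction of } x_i\leftrightarrow z_i \text{ over } i\ge j.$$

It denotes the largest value of $x$ as $u$ varies. We extend Def. 2 by $d(\forall uA)=\mathrm{Max}_u\,d(A)$. The translation introduces no new free variables and commutes with substitution of terms.

### 3.2 THE PREDICATIVE PROOF SYSTEM DPL\*

DPL\* adds the rules

$$\forall)\quad\frac{\Gamma,A(t)\vdash\Delta}{\Gamma,\forall uA(u)\vdash\Delta}\qquad\frac{\Gamma\vdash A(u),\Delta}{\Gamma\vdash\forall uA(u),\Delta}\quad(u\text{ not free in }\Gamma,\Delta),$$

with $t$ free for $u$. It also adds the distributivity axiom $(\forall uA)\otimes C\dashv\vdash\forall u(A\otimes C)$, for $u$ not free in $C$. The rules for $\exists$ are derivable.

Let $\mathrm{DPL}_0^*$ be DPL\* without either distributivity axiom. LK now includes the quantifier rules, and fusion formulae may also be built by $\forall$.

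**Theorem 5** *Theorems 1–4 and both corollaries hold for the predicative language, with DPL\* and $\mathrm{DPL}_0^*$ in place of DPL and $\mathrm{DPL}_0$.*

## 4 PROOFS OF THEOREMS

We argue in the predicative language and omit the stars. Deleting the quantifier clauses gives the propositional proofs, so theorem 5 is proved along the way.

A derivation is *short* if its length is bounded by a fixed polynomial in $m$ and in the lengths, with sharing, of the formulae and words concerned. For the words $d(A)$ arising from $S$, this means length $(n+m)^{O(1)}$.

**Proof of theorem 1** By induction, $d(A)$ denotes $N(1-U(A))$. Each connective adds at most one digit and polynomially many new subformulae. □

**Proof of theorem 2** Soundness is part of Theorems 5 and 8 of [Boldrin and Sossai 95]. For completeness we assign to each $A$ a finite set $R(A)\subseteq[0,1]$ and crisp formulae $A^r$, for $r\in R(A)$, such that:

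(i) $\bigoplus_rA^r$ is classically valid;

(ii) $\mathrm{DPL}_0$ derives $A\equiv r$ under $A^r$.

For an atom take $p^1=p$ and $p^0=\neg p$. For a constant take $\alpha^\alpha=1$. Put $(\neg B)^{1-r}=B^r$. For a binary connective $\circ$, let $(B\circ C)^r$ be the disjunction of the formulae $B^s\,\&\,C^{s'}$ for which $s\circ s'$ has value $r$. Notes 3 and 4 give (ii) in these cases.

For the quantifier put $R(\forall uB)=R(B)$ and

$$(\forall uB)^r=(\exists uB^r)\ \&\ \forall u\bigoplus_{s\ge r}B^s.$$

Condition (i) holds by taking the least $r$ for which $\exists uB^r$ is true. The induction hypothesis and the quantifier rules give $\exists uB^r,\forall uB\vdash r$. With S') they also give $\forall u\bigoplus_{s\ge r}B^s,\ r\vdash\forall uB$. This proves (ii).

Now let $A\vdash B$ be valid, and consider $r\in R(A)$ and $s\in R(B)$. If $r\le s$, then (ii) and S') give $A^r,B^s,A\vdash B$. If $r>s$, then (ii) and soundness show that $A^r\,\&\,B^s$ is unsatisfiable. LK refutes it, and we get the same sequent by weakening. By (i) these cases are exhaustive, so $A\vdash B$ is derivable. □

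The next lemma is standard (see [Cook 75], [Buss 87]). We include the argument for completeness.

**Lemma 1** *Fix a quantifier-free statement in $0,1,+,∸,\min,\max,\le,=$ which is true of all natural numbers. Its instances on words have short LK derivations.*

**Proof** Distinguish cases on the outcomes of the boundedly many comparisons, including those inside $∸$, $\min$ and $\max$. In each case the computation runs from the least significant digit upwards. It carries a bounded list of carries, borrows and comparison flags, which is determined by the preceding list and the current input digits.

Let $R_j$ be the set of lists which occur at position $j$ for some input. That the list at position $j$ belongs to $R_j$ follows from the corresponding assertion for $j-1$ by a truth table of bounded size. If a reachable final list agrees with the assumed outcomes, then these outcomes occur for actual numbers, and so they make the statement true. □

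We use lemma 1 freely for fixed facts of arithmetic. True facts about constant words have short derivations by evaluation.

**Lemma 2** *The following have short LK derivations:*

1. *$x\le z$ and $\exists u\,(x=z)$, where $z=\mathrm{Max}_u\,x$;*
2. *$d(A)\le N$;*
3. *$L\vdash d(L)=0$ and $\neg L\vdash d(L)=N$, for crisp $L$.*

**Proof** By definition, $E_{j+1},x_j\vdash z_j$. So at the highest position where $x$ and $z$ differ, $z$ has digit $1$. A case distinction on this position gives $x\le z$.

Next we derive $\exists uE_{j+1}\vdash\exists uE_j$. If $z_j$ holds, its witness satisfies $E_j$. If it fails, every witness of $E_{j+1}$ falsifies $x_j$, and so satisfies $E_j$. Starting from the empty conjunction, we reach $\exists uE_0$, which is $\exists u(x=z)$.

Parts 2 and 3 follow by induction over the distinct subformulae, using lemma 1 for connectives and part 1 for quantifiers. □

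We now turn words back into graded formulae. Put

$$g_j=(1-2^j/N)^+,\qquad G(x)=\bigotimes_j(x_j\to g_j).$$

The value of $G(x)$ is $(1-x/N)^+$.

**Lemma 3** *The following have short $\mathrm{DPL}_0$ derivations:*

1. *$G(a)\equiv(1-a/N)^+$, for a constant word $a$;*
2. *$G(x)\otimes G(y)\equiv G(x+y)$;*
3. *$x\le y,\ G(y)\vdash G(x)$.*

**Proof** Write $T_j(L)=(L\to g_j)$. This formula is equivalent to $g_j$ under $L$, and to $1$ under $\neg L$. Part 1 follows by $\otimes$def).

Let $z=x+y$, and let $K_j$ be the carry into position $j$. By $\otimes$def), $g_j\otimes g_j\equiv g_{j+1}$. The eight cases for $x_j,y_j,K_j$ therefore give

$$T_j(x_j)\otimes T_j(y_j)\otimes T_j(K_j)\equiv T_j(z_j)\otimes T_{j+1}(K_{j+1}).$$

We have $K_0=0$, and the last carry is the top digit of $z$. Chaining these equivalences, with associativity and commutativity of $\otimes$, proves part 2.

Under $x=y$ we have $G(x)\equiv G(y)$, by replacing one digit at a time. Under $x\le y$ we have $y=x+(y∸x)$, so part 3 follows from part 2 and weakening. □

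**Lemma 4** *Let $\Theta$ be crisp and $0<\rho\le1$. From $\Theta,\ \rho\,\&\,W\vdash$ one derives $\Theta,W\vdash$ in $\mathrm{DPL}_0$, with additional length $O(1+\log(1/\rho))$.*

**Proof** By $\neg$def), the premise gives $\Theta\vdash(1-\rho)\oplus\neg W$. For every constant $c$, the $\oplus$-rules and weakening give

$$c\oplus\neg W,\ c\oplus\neg W\vdash(c\otimes c)\oplus\neg W.$$

Cutting twice and contracting $\Theta$, we replace $1-\rho$ by $(1-2\rho)^+$. After $\lceil\log(1/\rho)\rceil$ repetitions we have $\Theta\vdash0\oplus\neg W$, and so $\Theta\vdash\neg W$. □

Lemma 3 will handle everything except one direction of negation. The whole dependence on $N$ and $\varepsilon$ beyond a polynomial in $m$ comes from the following lemma.

**Lemma 5** *For words $x,y$ and $0\le\eta<1$, consider the sequent*

$$D_\eta:\qquad x+y=N,\ \ 1-\eta\ \vdash\ G(x),\,G(y).$$

1. *It has a $\mathrm{DPL}_0$ derivation made of $O(\min(N,1/\eta))$ short pieces.*
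2. *If $\eta>0$, it has a DPL derivation which is short except for a piece of length $O(1+\log(1/\eta))$.*
3. *If LK has a short derivation that $x$ equals one of two given integers in $[0,N]$, then $D_0$ has a short $\mathrm{DPL}_0$ derivation.*

**Proof** 1. Partition $\{0,\dots,N\}$ into $O(\min(N,1/\eta))$ intervals $[a,b]$ with $b-a\le\eta N$. Under $x+y=N$ and $a\le x\le b$, we have $y\le N-a$. Lemma 3 then gives

$$1-b/N\vdash G(x),\qquad a/N\vdash G(y).$$

Since $b/N-\eta\le a/N$, the numerical rules give $1-\eta,\ \neg(1-b/N)\vdash a/N$. Hence $1-\eta\vdash1-b/N,\ a/N$, and two cuts settle this case. Going through the intervals in increasing order, one further case distinction joins each interval to the preceding ones.

2. We may assume $\eta\le1/N$. Indeed, decreasing $\eta$ to $1/N$ strengthens the sequent and adds at most $m$ to $\log(1/\eta)$.

Under $y=0$ we have $G(y)\equiv1$, and there is nothing to prove. So let $\Theta$ be the hypothesis that $x+y=N$ and $y\ge1$. Put

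$$X=G(x),\qquad Y=G(y∸1)\otimes(1-1/N+\eta).$$

Under $\Theta$, lemma 3 and $\otimes$def) give

$$X\otimes Y\equiv(1/N)\otimes(1-1/N+\eta)\equiv\eta,\tag{1}$$

$$Y\otimes(1-\eta)\equiv G(y∸1)\otimes(1-1/N)\equiv G(y).\tag{2}$$

Let $C=\neg(X\,\&\,\neg Y)$, so that $Y\vdash C$ and $\neg X\vdash C$. One instance of distributivity gives

$$(X\otimes Y)\,\&\,(\neg X\otimes\neg Y)\ \vdash\ (X\otimes C)\,\&\,(\neg Y\otimes C)\ \vdash\ (X\,\&\,\neg Y)\otimes C\ \vdash 0.$$

By (1) we obtain $\Theta,\ \eta\,\&\,(\neg X\otimes\neg Y)\vdash$. Lemma 4 removes $\eta$, which yields $\Theta\vdash X,Y$. By (2) and cut, $\Theta,1-\eta\vdash G(x),G(y)$.

3. Use the argument of part 1 with two one-point intervals. □

Write $A\approx_\theta B$ for the pair of sequents $1-\theta,A\vdash B$ and $1-\theta,B\vdash A$. The logical rules show that $\approx_\theta$ is preserved by $\neg$ and $\forall$. When we compose two such pairs, or join them by $\&$ or $\otimes$, the errors at most add. This is because $1-\theta-\theta'\vdash(1-\theta)\otimes(1-\theta')$ for $\theta+\theta'\le1$.

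**Lemma 6** *Let $A$ have denominator $N$ and $\nu$ occurrences of negation, and let $\nu\eta\le1$ with $\eta<1$. Then $A\approx_{\nu\eta}G(d(A))$ has a short $\mathrm{DPL}_0$ derivation from instances of $D_\eta$. One instance, with $x=d(B)$ and $y=N∸x$, is used for each subformula $\neg B$.*

**Proof** By induction on $A$. For constants use lemma 3.1, and for atoms argue by cases. By the preceding remarks it suffices to check each connective on formulae of the form $G(x)$.

$\&$: We have $G(x)\,\&\,G(y)\equiv G(\max(x,y))$, by cases on $x\le y$ and lemma 3.3.

$\otimes$: We have $G(x)\otimes G(y)\equiv G(x+y)\equiv G(\min(N,x+y))$. In the second step the two words are equal if $x+y\le N$. Otherwise both formulae entail $G(N)\equiv0$.

$\forall$: Let $z=\mathrm{Max}_u\,x$. From $x\le z$ we get $G(z)\vdash G(x)$, and hence $G(z)\vdash\forall uG(x)$. Conversely, $x=z,\ \forall uG(x)\vdash G(z)$. The hypothesis is discharged by $\exists u(x=z)$.

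$\neg$: Let $x=d(B)$ and $y=N∸x$. By lemma 2.2, LK derives $x+y=N$. So $G(x)\otimes G(y)\equiv0$, which gives $G(y)\vdash\neg G(x)$. The sequent $D_\eta$ gives $1-\eta,\neg G(x)\vdash G(y)$. Hence $\neg G(x)\approx_\eta G(y)$. □

**Proof of theorem 3, parts 1 and 2** Together, $A_S$ and $B_S$ have at most $4n$ negations. Apply lemma 6 to both, with $\eta=\varepsilon/(4n)$. Lemma 3.3 gives

$$S^c,\ G(d(A_S))\vdash G(d(B_S)).$$

Composing, we get $S^c,\,1-\varepsilon,\,A_S\vdash B_S$. The LK derivation of $S^c$ becomes a $\mathrm{DPL}_0$ derivation of length $O(\ell)$ by note 2, and a cut yields $S[\varepsilon]$.

It remains to supply at most $4n$ instances of $D_\eta$. Lemma 5.1 gives part 2. The better of lemmas 5.1 and 5.2 gives part 1. □

**Proof of corollary 1** If $\neg C$ is a subformula of a fusion formula, then $C$ is crisp or has the form $\alpha\otimes\neg L$. By lemma 2.3, LK has a short derivation that $d(C)$ takes one of two values. Repeat the preceding proof with $\eta=0$, using lemma 5.3. □

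**Proof of corollary 2** The sequent $T$ is valid by monotonicity. Theorem 3.1 gives a derivation of $T[\varepsilon/2]$ within the stated bound. Each constant $\alpha$ and its rounding $\alpha'$ satisfy $\alpha\approx_{\varepsilon/(2n)}\alpha'$. There are at most $n$ occurrences of constants, so passing from $T$ to $S$ adds an error of at most $\varepsilon/2$. □

For the converse we must control the auxiliary constants which an arbitrary derivation may use.

**Lemma 7** *Let $K\ge1$ be an integer, and let a derivation contain $r$ constants which are not multiples of $1/K$. For some integer $1\le q\le3^r$, these constants can be replaced by multiples of $1/(Kq)$ so that the result is still a derivation. One prescribed constant can be required not to decrease.*

**Proof** Replace the $r$ constants by unknowns in $[0,1]$. Impose the side conditions of the numerical axioms which occur. For $\otimes$def) with result $\gamma$, impose whichever of the following holds for the original values: either $\gamma=\alpha+\beta-1$, or $\gamma=0$ and $\alpha+\beta\le1$.

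These conditions define a nonempty polytope. Each of its points gives a derivation, since crisp formulae are unchanged and the other rules have no numerical side conditions.

Choose a vertex which maximizes the prescribed unknown. In each constraint the coefficients are integers whose absolute values sum to at most $3$, and the right side is a multiple of $1/K$. By Cramer's rule, the vertex has common denominator $Kq$, where $q$ is the absolute value of a nonzero determinant of order $r$. Hadamard's inequality gives $q\le3^r$. □

**Lemma 8** *If $L$ is crisp and $\vdash L$ has a DPL derivation of length $\ell$, then it has an LK derivation of length $\ell^{O(1)}$.*

**Proof** By lemma 7 with $K=1$, we may assume that all constants have a common denominator $Q$ with $\log Q=O(\ell)$. Form the words $d(A)$ with $Q$ in place of $N$. Translate each sequent $\Gamma\vdash\Delta$ of the derivation as

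$$Q\ \le\ \sum_{A\in\Gamma}d(A)+\sum_{B\in\Delta}\big(Q∸d(B)\big).$$

This expresses that the sequent is true in the given structure. All words involved have $O(\ell)$ digits. We derive the translations in order.

Sums can be rearranged by polynomially many instances of lemma 1, so each context can be treated as a single number. Each propositional rule, and propositional distributivity, then becomes a fixed true statement about boundedly many numbers, those of the form $d(A)$ being at most $Q$. For example, cut becomes

$$b\le Q,\quad Q\le s+(Q∸b),\quad Q\le s'+b\quad\Longrightarrow\quad Q\le s+s'.$$

Absorption also uses $d(M)\in\{0,Q\}$ for crisp $M$, which is lemma 2.3. So lemma 1 covers these steps. Numerical axioms are checked by evaluation.

For the left $\forall$-rule, use $d(A(t))\le d(\forall uA)$, an instance of lemma 2.1. For the right rule, the translated premise implies the translated conclusion under $d(A)=d(\forall uA)$. Since $u$ is not free in the conclusion, lemma 2.1 discharges this hypothesis.

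For quantifier distributivity, put $x=d(A)$, $z=\mathrm{Max}_u\,x$ and $c=d(C)$. Let $x'=\min(Q,x+c)$ and $z'=\mathrm{Max}_u\,x'$. From $x\le z$ and $\exists u(x'=z')$ we get $z'\le\min(Q,z+c)$. From $x'\le z'$ and $\exists u(x=z)$ we get the reverse inequality. Thus the two sides of the axiom have equal words.

The last translation is $Q\le Q∸d(L)$. It gives $d(L)=0$, and lemma 2.3 gives $L$. □

**Proof of theorem 3, part 3** By S'), we may take $\varepsilon=1/(2N)$. Let $x=d(A_S)$ and $y=d(B_S)$. Lemmas 6 and 5.2, with $\eta=1/(16nN)$, extend the given derivation by a short one to

$$1-\tfrac{3}{4N},\ G(x)\vdash G(y).$$

Put $z=N∸y$, so that $y+z=N$. Under $\neg S^c$ we have $x+z\le N-1$. Lemma 3 therefore gives

$$\neg S^c,\ \tfrac1N\vdash G(x)\otimes G(z),\qquad G(y),G(z)\vdash.$$

Combining the three sequents and applying $\otimes$def), we get $\neg S^c,\ \frac1{4N}\vdash$. Lemma 4 with $W=1$ yields $\vdash S^c$. The whole derivation has length $O(\ell')+(n+m)^{O(1)}$, and lemma 8 applies. □

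For the lower bounds we interpret derivations in other structures. By an *algebra* we mean a bounded lattice with an order-reversing involution $\neg$ and a commutative, associative operation $\otimes$ with unit $\top$, such that

$$a\le\neg b\iff a\otimes b=\bot.\tag{3}$$

It follows that $a\otimes b\le c$ iff $a\le\neg(b\otimes\neg c)$, so $\otimes$ is residuated and monotone.

Interpret $\&$ as meet, $0$ as $\bot$ and $1$ as $\top$. Give each atom the value $\bot$ or $\top$, and read quantifiers over a one-element domain. A sequent *holds* if the product of its antecedents and its negated succedents is $\bot$.

The logical rules, id), cut) and w) are sound in every algebra, by residuation. Absorption is sound too. If $L=\bot$, its premise and conclusion say the same thing, and if $L=\top$, its conclusion holds outright. Quantifier distributivity holds trivially, and propositional distributivity holds whenever the algebra is a chain.

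**Lemma 9** *Let $0<v<1$. There is a linearly ordered algebra, with an interpretation of the constants, in which $\vdash v,1-v$ fails, while all numerical axioms hold except $\neg$def) for $\alpha\in\{v,1-v\}$.*

**Proof** In $[0,1]$, split each $r\in\{0,v,1-v,1\}$ into two adjacent points $r_-<r_+$. For other $r$ put $r_-=r_+=r$. Define $\neg r_\pm=(1-r)_\mp$, and write $|a|$ for the real number underlying $a$.

Let $1_+$ be the unit of $\otimes$. Put $v_+\otimes(1-v)_+=(1-v)_+\otimes v_+=0_+$. For every other pair of non-units, let $a\otimes b$ be the lower copy of $(|a|+|b|-1)^+$.

The operation is commutative. A product of two non-units is never $1_+$, $v_+$ or $(1-v)_+$. Hence a product of three non-units, in either bracketing, is the lower copy of their Łukasiewicz product. This proves associativity.

Condition (3) is immediate if $a$ or $b$ is the unit, or if $|a|+|b|\ne1$. For non-units with $|a|+|b|=1$, we have $a>\neg b$ exactly when $\{a,b\}=\{v_+,(1-v)_+\}$. This is exactly when the product differs from $0_-$.

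Interpret $\alpha<1$ as $\alpha_-$, and $1$ as $1_+$. Then S') and $\otimes$def) hold. The axiom $\neg$def) holds at $0$, at $1$ and at every unsplit point. Finally,

$$\neg v_-\otimes\neg(1-v)_-=(1-v)_+\otimes v_+=0_+\ne\bot.\qquad\square$$

**Lemma 10** *Let $0\le\varepsilon<v<1-\varepsilon$. There is an algebra, with an interpretation of the constants, in which $1-\varepsilon\vdash v,1-v$ fails, while S') and $\otimes$def) hold. The axiom $\neg$def) holds for every $\alpha$ at distance greater than $\varepsilon$ from both $v$ and $1-v$.*

**Proof** Consider the commutative monoid $\mathcal M$ of monomials $\mathsf a^i\mathsf b^j\mathsf g^s$, with $i,j$ natural numbers and $s\ge0$ real. Call the following monomials *live*:

$$\mathsf g^s\ (s<1),\qquad\mathsf a\mathsf g^s\ (s<v),\qquad\mathsf b\mathsf g^s\ (s<1-v),\qquad\mathsf a\mathsf b\mathsf g^s\ (s\le\varepsilon).$$

Every divisor of a live monomial is live. So the set $\bot$ of all other monomials is closed under multiplication by $\mathcal M$.

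For $X\subseteq\mathcal M$ put $X^\perp=\{z:zX\subseteq\bot\}$. By the phase construction of [Girard 87], the sets $X=X^{\perp\perp}$ form an algebra under inclusion, with $\neg X=X^\perp$ and $X\otimes Y=(XY)^{\perp\perp}$. Its unit is $\bot^\perp=\mathcal M$, and its least element is $\bot$.

Interpret $\alpha$ as $\{\mathsf g^{1-\alpha}\}^{\perp\perp}$. This sends $1$ to $\mathcal M$ and $0$ to $\bot$, and it is monotone in $\alpha$. The axiom $\otimes$def) follows from the identity $(X^{\perp\perp}Y^{\perp\perp})^{\perp\perp}=(XY)^{\perp\perp}$, since $\{\mathsf g^s\}^{\perp\perp}=\bot$ for $s\ge1$.

Suppose that $\neg$def) fails at $\alpha$. Then there are $z,z'$ such that $z\mathsf g^{1-\alpha}\in\bot$ and $z'\mathsf g^\alpha\in\bot$, while $zz'$ is live.

If $z=\mathsf g^s$, then $s\ge\alpha$. So $zz'$ is a multiple of $z'\mathsf g^\alpha$, which is impossible. In the same way $z'$ is not a power of $\mathsf g$. Hence $\{z,z'\}=\{\mathsf a\mathsf g^s,\mathsf b\mathsf g^{s'}\}$ with $s+s'\le\varepsilon$. There are two cases:

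- If $z=\mathsf a\mathsf g^s$, then $s+1-\alpha\ge v$ and $s'+\alpha\ge1-v$. So $|\alpha-(1-v)|\le\varepsilon$.
- If $z'=\mathsf a\mathsf g^s$, then $s+\alpha\ge v$ and $s'+1-\alpha\ge1-v$. So $|\alpha-v|\le\varepsilon$.

Finally, the interpretations of $1-\varepsilon$, $\neg v$ and $\neg(1-v)$ contain $\mathsf g^\varepsilon$, $\mathsf b$ and $\mathsf a$ respectively. Their product is live, so the sequent fails. □

**Proof of theorem 4** By cases on $p_j$, LK derives

$$d(c_j\oplus p_j)+d(c_j\oplus\neg p_j)=2^j.$$

Bracket both products from the left. By induction on $j$, the words of their first $j$ factors have sum $2^j-1\le N$, so no truncation occurs. Hence $d(F)+d(F')=N$, and so $d(F\mathbin{⅋}F')=0$. This is a short derivation of $H_k^c$, and $H_k$ is valid by theorem 1.

Let $v\in[0,1]$ be a multiple of $1/N$. Make $p_j$ true exactly when digit $j$ of $Nv$ is $1$. In any algebra satisfying $\otimes$def), $F$ then has the value of the constant $v$, and $F'$ that of $1-v$.

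1. By lemma 9, a DPL derivation of $H_k$ or of $H_k[0]$ must contain $\neg$def) at $v$ or at $1-v$, for each such $v$ in $(0,1)$. These values form $(N-1)/2$ disjoint pairs. This proves the first claim, and also the second claim for $\varepsilon=0$.

Now consider a derivation of $H_k[\varepsilon]$ with $\varepsilon>0$. Let it have length $\ell$ and contain $r$ constants which are not multiples of $1/N$. Then $r\le\ell$ and $k\le\ell$.

If $\varepsilon\ge1/(N3^r)$, then $\log(1/\varepsilon)\le k+r\log3=O(\ell)$.

Otherwise $1-\varepsilon$ is one of the $r$ constants. Apply lemma 7 with $K=N$, requiring this constant not to decrease. It is replaced by a multiple of $1/(Nq)$ which exceeds $1-1/(Nq)$, and hence by $1$. The constants of $H_k$ are unchanged. We obtain a derivation of $H_k[0]$ with no more sequents, so $\ell\ge(N-1)/2$.

In both cases $\ell=\Omega(\min(N,\log(1/\varepsilon)))$.

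2. The interval $(\varepsilon,1-\varepsilon)$ contains at least $N/2-1$ multiples $v$ of $1/N$. For each of them, lemma 10 shows that a $\mathrm{DPL}_0$ derivation of $H_k[\varepsilon]$ contains $\neg$def) at some $\alpha$ within $\varepsilon$ of $v$ or of $1-v$. One $\alpha$ serves at most $2(2\varepsilon N+1)$ values of $v$. So there are at least $(N-2)/(8\varepsilon N+4)$ distinct instances. □
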